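# Conv-Basis Attention without Recovering the Basis: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal self-attention on $n$ tokens involves $\Theta(n^2)$ scores. Liang, Liu, Shi, Song, Xu and Yin showed that attention can be approximated in $O(knd\log n)$ time when the score matrix is $\epsilon$-close to a non-degenerate sum of $k$ sub-convolution matrices, where $d$ is the hidden dimension. Their proof recovers the summands one at a time, controls the recovery by a four-part induction, and converts the result into a second basis for the exponentiated matrix. We give a short proof that needs none of these steps. We cut the matrix into disjoint vertical strips, and one inequality comparing two columns both locates the strips and bounds the error inside them. The error bound improves from $2(e^{2\epsilon}-1)\|V\|_\infty$ to $2\epsilon\|V\|_\infty$. The proof also covers two boundary cases that the original statement allows but the original argument misses.

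## 1 Introduction

Transformer language models [VSP+17] compare each token with every earlier token. For query, key and value matrices $Q,K,V\in\mathbb R^{n\times d}$, doing this directly costs $\Theta(n^2d)$ operations, which is prohibitive for long inputs. Faster algorithms exploit structure in the scores $QK^\top$, such as bounded entries [AS23] or a small number of heavy entries [HJK+24].

Liang et al. [LLS+24] consider scores that are nearly constant along diagonals, apart from changes at $k$ columns. Once those columns are known, the Fast Fourier Transform (FFT) applies. Much of their proof is spent reconstructing the overlapping convolution matrices that produce the changes. This suggests a question:

> *Does the proof need to recover the convolution basis at all?*

We show that it does not.

**Theorem 1.1** (Main result, informal version of Theorem 4.4). *If the masked score matrix is entrywise $\epsilon$-close to a non-degenerate sum of $k$ sub-convolution matrices, then attention can be computed deterministically in $O(knd\log n)$ time with entrywise error at most $2\epsilon\|V\|_\infty$.*

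**Contributions.**

- We give a short proof of the main theorem of [LLS+24], their Theorem 4.4, under the same hypotheses and with the same running time. The only algorithmic result we quote is the FFT.
- Our error bound is linear in $\epsilon$ for all $\epsilon\ge0$, and is at most half of the earlier bound.
- We cover the case where the first summand starts after column 1, and the case where the non-degeneracy parameter $\delta$ is zero. The original algorithm can fail in both (Appendix A). In every other case, our bound holds for the original algorithm too (Corollary 4.5).

**Detailed comparison with previous work.** The only earlier proof we know is that of [LLS+24], and all numbered references are to its arXiv text. The plan of finding the changes by bisection, reading one column per change and applying the FFT is theirs. The simplification has three parts.

1. Their search compares a column with a running sum of previously recovered basis vectors. Its analysis is a simultaneous induction on four invariants (their Lemma B.19). Our test compares two columns of the input. It has no state, and its correctness is immediate from our Lemma B.1.
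2. Their summands overlap, so the entrywise exponential requires a new basis, built by telescoping (their Lemma B.16). Our strips are disjoint, so each is exponentiated separately.
3. They perturb the numerator and denominator of the softmax separately (their Lemmas E.3 and E.4). We differentiate the quotient once, which is a standard argument.

The case $\delta=0$ takes one further short lemma, which has no counterpart in the original proof.

## 2 Related Work

**Toeplitz structure in attention.** Before [LLS+24], Luo et al. [LLC+21] used the FFT for kernelized attention with relative positional encodings. There the Toeplitz matrix is given, whereas here the structure must be found from $Q$ and $K$. Multiplying by a causally masked low-rank matrix through running sums is the device behind linear attention [KVPF20], and it also appears in [LLS+24, Appendix D].

**Locating a few changes.** Recursive halving is a basic method of group testing [DH99]. For $\delta=0$ we subtract from the score matrix its diagonal shift, as in the theory of displacement rank [KKM79], and look for the nonzero columns of the difference. Roche [Roc18] finds nonzero rows and columns with random test vectors, following Freivalds [Fre77]. Detecting sparse rows deterministically with a Vandermonde matrix is classical; see [WW23, Lemma 2]. We apply that test to a Gram matrix.

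**Stability of softmax.** It is well known that softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. See [Lee26, Theorem A.1] for a proof by interpolation. Our Lemma B.2 is this fact, with the proof included for completeness.

## 3 Preliminary

Section 3.1 defines attention, and Section 3.2 defines convolution matrices.

**Notations.** We assume $n\ge2$. We write $[n]=\{1,\dots,n\}$ and $(a,j]=\{a+1,\dots,j\}$. The $t$-th coordinate of a vector $x$ is $x(t)$, and $x_{1:T}$ lists its first $T$ coordinates. The all-ones vector is $\mathbf 1_n$, and $\mathbf 1_I$ is the indicator vector of $I\subseteq[n]$. The product $\circ$ and the function $\exp$ act entrywise, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. As in [LLS+24], time counts exact arithmetic operations, comparisons and evaluations of $\exp$.

### 3.1 Basic Definitions about Attention

**Definition 3.1** (Causal attention). Let $M\in\{0,1\}^{n\times n}$ have $M_{i,j}=1$ exactly when $i\ge j$. For $X\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times d}$, put
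$$\mathrm{Att}(X,V):=\mathrm{diag}(A\mathbf 1_n)^{-1}AV,\qquad\text{where } A=M\circ\exp(X).$$
Given $Q,K,V\in\mathbb R^{n\times d}$, the *score matrix* is $G:=M\circ(QK^\top)$. The *attention output* is $Y:=\mathrm{Att}(QK^\top,V)=\mathrm{Att}(G,V)$.

We never store $G$. Any one of its entries can be computed in $O(d)$ time.

### 3.2 Sub-convolution Matrices

**Definition 3.2** (Sub-convolution matrix). For $b\in\mathbb R^n$ and $m\in[n]$, the $n\times n$ matrix $\mathsf{conv}(b,m)$ has $(i,j)$ entry $b(i-j+1)$ when $i\ge j\ge n-m+1$, and $0$ otherwise. We write $\mathsf{conv}(b):=\mathsf{conv}(b,n)$.

The vector $\mathsf{conv}(b)x$ lists the first $n$ coefficients of the product of the polynomials with coefficient vectors $b$ and $x$. So the FFT gives the following.

**Fact 3.3** ([CT65]). *Given $b,x\in\mathbb R^n$, one can compute $\mathsf{conv}(b)x$ in $O(n\log n)$ time.*

## 4 $\mathsf{conv}$ Approximation by Disjoint Strips

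Section 4.1 states the hypothesis and introduces strips. Section 4.2 gives the algorithms, and Section 4.3 gives their guarantee.

### 4.1 Key Concepts

**Definition 4.1** ([LLS+24, Definitions 4.1 and 4.2]). Let $k,T\in[n]$ and $\delta,\epsilon\ge0$. The matrix $G$ is an *$\epsilon$-close $(T,\delta)$-non-degenerate $k$-$\mathsf{conv}$ basis matrix* if there are $b_1,\dots,b_k\in\mathbb R^n$ and integers $n\ge m_1>\dots>m_k\ge T$ such that
$$\Big\|G-\sum_{r=1}^k\mathsf{conv}(b_r,m_r)\Big\|_\infty\le\epsilon\le\frac{\delta}{5T}\tag{1}$$
and
$$\Big\|\sum_{r=p}^q(b_r)_{1:T}\Big\|_1\ge\delta\qquad\text{for all }1\le p\le q\le k.\tag{2}$$

We fix one such representation. As in [LLS+24], the algorithm receives $k,T,\delta,\epsilon$, but not the $b_r$ or the $m_r$.

**Definition 4.2** (Cuts, strips and profiles). Let $c_r:=n-m_r+1$ be the column at which the $r$-th summand starts. The set of *cuts* is
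$$C:=\{c_r:\ c_r>1,\ \mathsf{conv}(b_r,m_r)\ne0\}\subseteq(1,n-T+1].$$
Starting a new interval at each cut divides $[n]$ into at most $k+1$ intervals, called *strips*. The *profile* of column $j$ is that column read downward from the diagonal and padded with zeros:
$$g_j:=(G_{j,j},G_{j+1,j},\dots,G_{n,j},0,\dots,0)^\top\in\mathbb R^n.$$

The next two matrices are needed only when $\delta=0$.

**Definition 4.3** (Displacement and Vandermonde matrices). Let $\Delta\in\mathbb R^{n\times n}$ have $\Delta_{i,j}:=G_{i,j}-G_{i-1,j-1}$ for $i\ge j\ge2$, and zeros elsewhere. Let $Z\in\mathbb R^{n\times k}$ have $Z_{j,r}:=j^{r-1}$.

### 4.2 Algorithms

Algorithm 1 replaces every profile in a strip by the first one and evaluates attention exactly on the result. Algorithm 2 finds the cuts in $(a,j]$.

> **Algorithm 1.** $\mathrm{StripForward}(Q,K,V,k,T,\delta,\epsilon)$
>
> 1. If $\delta>0$, set $C\gets\mathrm{Bisect}(1,n-T+1)$. Otherwise, let $C$ index the nonzero rows of $\Delta^\top(\Delta Z)$.
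> 2. Summing over the strips $I$ determined by $C$, compute $N\in\mathbb R^{n\times d}$ and $z\in\mathbb R^n$ by FFT:
> $$[\,N\ \ z\,]\gets\sum_I\mathsf{conv}(\exp(g_{\min I}))\,\mathrm{diag}(\mathbf 1_I)\,[\,V\ \ \mathbf 1_n\,].$$
> 3. Return $\widetilde Y:=\mathrm{diag}(z)^{-1}N$.

> **Algorithm 2.** $\mathrm{Bisect}(a,j)$
>
> 1. If $\|(g_j-g_a)_{1:T}\|_\infty\le2\epsilon$, return $\emptyset$.
> 2. If $j=a+1$, return $\{j\}$.
> 3. With $h=\lfloor(a+j)/2\rfloor$, return $\mathrm{Bisect}(a,h)\cup\mathrm{Bisect}(h,j)$.

### 4.3 Main Theoretical Result

**Theorem 4.4** (Main result). *Let $Q,K,V\in\mathbb R^{n\times d}$, $k,T\in[n]$ and $\delta,\epsilon\ge0$. Suppose that $G=M\circ(QK^\top)$ satisfies Definition 4.1. Then Algorithm 1 runs in $O(knd\log n)$ time, and its output satisfies*
$$\|Y-\widetilde Y\|_\infty\le2\epsilon\|V\|_\infty\le2(e^{2\epsilon}-1)\|V\|_\infty.$$

*Proof sketch.* Two profiles differ by the sum of the $b_r$ that start between them, up to error $2\epsilon$ (Lemma B.1). This reveals the cuts (Lemmas B.3 and B.4). It also shows that copying a profile across its strip moves each score by at most $2\epsilon$, an error that softmax does not amplify (Lemma B.2). Appendix B contains the complete proof. ∎

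**Corollary 4.5** (The original algorithm). *If in addition $\delta>0$ and $m_1=n$, then Algorithm 1 of [LLS+24] returns the same $\widetilde Y$ within the same time bound.*

The corollary is proved in Appendix B.4 and plays no part in the proof of the theorem.

## 5 Conclusion

The conv-basis inference theorem needs only the positions at which the diagonals change and one column from each strip. Working with these directly reduces the proof to a comparison of two columns, the FFT and the Lipschitz bound for softmax. It also gives a smaller error and covers the whole stated range of parameters.

---

# Appendix

**Roadmap.** Appendix A explains why the two boundary cases require a change of algorithm. Appendix B contains the proofs.

## A Further Discussion

Both examples below satisfy Definition 4.1 with $d=T=1$ and $\epsilon=0$, so the output should be exact.

**The case $m_1<n$.** Let $Q=K=(0,1)^\top$ and $k=\delta=1$, so that $G=\mathsf{conv}(\mathbf 1_2,1)$. The algorithm of [LLS+24] selects column 2 and gives column 1 weight $0$ rather than $\exp(0)=1$. Its first normalizing sum is then zero. In our algorithm, the columns before $c_1$ form a strip like any other.

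**The case $\delta=0$.** Let $Q=\mathbf 1_4$, $K=(1,1,2,1)^\top$, $V=(0,0,0,1)^\top$ and $k=3$. Then
$$G=\mathsf{conv}(\mathbf 1_4,4)+\mathsf{conv}(\mathbf 1_4,2)+\mathsf{conv}(-\mathbf 1_4,1).$$
The search threshold $\delta-2T\epsilon$ of [LLS+24] is zero, so their algorithm selects columns $1,2,3$. It uses the scores $(1,1,2,2)$ in the last row and outputs $e/(2+2e)$ there, while the correct value is $1/(3+e)$.

**Limitation.** Like the original theorem, ours concerns exact arithmetic. We make no claim about floating-point stability, in particular for the zero tests used when $\delta=0$.

## B Technical Details About the Strip Approximation

Section B.1 proves two inequalities, and Section B.2 finds the cuts. Section B.3 proves the theorem, and Section B.4 proves the corollary. Throughout, $G$ satisfies Definition 4.1.

### B.1 Two Inequalities

**Lemma B.1** (Column comparison). *For $1\le a\le j\le n$ and $t\in[n-j+1]$,*
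$$\Big|\,g_j(t)-g_a(t)-\sum_{r:\,a<c_r\le j}b_r(t)\Big|\le2\epsilon.$$
*In particular, $|g_j(t)-g_a(t)|\le2\epsilon$ if $(a,j]$ contains no cut.*

*Proof.* By (1), $g_j(t)$ is within $\epsilon$ of $\sum_{r:\,c_r\le j}b_r(t)$, and $g_a(t)$ is within $\epsilon$ of $\sum_{r:\,c_r\le a}b_r(t)$. Subtract. If $(a,j]$ contains no cut, each term $b_r(t)$ of the displayed sum is an entry of a zero matrix $\mathsf{conv}(b_r,m_r)$. ∎

**Lemma B.2** (Softmax stability, folklore). *If $|\widetilde G_{i,j}-G_{i,j}|\le\eta$ for all $i\ge j$, then $\|\mathrm{Att}(\widetilde G,V)-\mathrm{Att}(G,V)\|_\infty\le\eta\|V\|_\infty$.*

*Proof.* Fix an output entry $(i,\ell)$. For $j\in[i]$, put $x(j)=\widetilde G_{i,j}-G_{i,j}$ and $v(j)=V_{j,\ell}$. Let $f(\theta)=\mathbb E_\theta[v]$, where $j\in[i]$ has probability proportional to $\exp(G_{i,j}+\theta x(j))$. The two entries to be compared are $f(0)$ and $f(1)$. We have
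$$|f'(\theta)|=|\mathbb E_\theta[xv]-\mathbb E_\theta[x]\,\mathbb E_\theta[v]|\le\sqrt{\mathrm{Var}_\theta(x)\,\mathrm{Var}_\theta(v)}\le\eta\|V\|_\infty,$$
where the first step is the quotient rule, the second is Cauchy–Schwarz, and the third bounds each variance by the second moment. Integrate over $\theta\in[0,1]$. ∎

### B.2 Finding the Cuts

**Lemma B.3** (The case $\delta>0$). *If $\delta>0$, then $\mathrm{Bisect}(1,n-T+1)$ returns $C$ in $O(kTd\log n)$ time.*

*Proof.* **Correctness.** Let $1\le a\le j\le n-T+1$. If $(a,j]$ contains no cut, the test in line 1 passes by Lemma B.1.

Otherwise, the indices $r$ with $a<c_r\le j$ form a nonempty interval. By (2) and (1), the sum of these $b_r$ has a coordinate $t\le T$ of absolute value at least $\delta/T>4\epsilon$. Lemma B.1 gives $|g_j(t)-g_a(t)|>2\epsilon$, so the test fails.

The recursion therefore discards exactly the intervals without a cut, and halves the others down to single cuts.

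**Running time.** The intervals at a given depth are disjoint, so at most $k$ of them are split. The depth is $O(\log n)$, and each call reads $2T$ entries of $G$. ∎

The next lemma is needed only for $\delta=0$, where (2) gives no information.

**Lemma B.4** (The case $\delta=0$). *If $\delta=0$, then row $j$ of $\Delta^\top\Delta Z$ is nonzero exactly when $j\in C$. This matrix can be computed in $O(knd)$ time.*

*Proof.* **Correctness.** By (1), $\epsilon=0$. For $j\ge2$ and $t\in[n-j+1]$, we have $\Delta_{j+t-1,j}=g_j(t)-g_{j-1}(t)$. Lemma B.1 with $a=j-1$ thus shows that the nonzero columns of $\Delta$ are exactly those in $C$.

For $j\notin C$, row $j$ of $\Delta^\top\Delta$ is therefore zero. For $j\in C$, it is supported on $C$ and has a positive diagonal entry. Any $k$ rows of $Z$ form an invertible Vandermonde matrix and $|C|\le k$, so this row remains nonzero after multiplication by $Z$.

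**Running time.** Let $Q_i,K_i$ denote rows. Define vectors in $\mathbb R^{2d}$ by $u_1=w_1=0$ and, for $i\ge2$, $u_i=(Q_i,Q_{i-1})$ and $w_i=(K_i,-K_{i-1})$. Then $\Delta_{i,j}=\langle u_i,w_j\rangle$ for $i\ge j$, so
$$(\Delta x)(i)=\Big\langle u_i,\sum_{j\le i}x(j)w_j\Big\rangle,\qquad(\Delta^\top y)(j)=\Big\langle w_j,\sum_{i\ge j}y(i)u_i\Big\rangle.$$
Running sums evaluate each product in $O(nd)$ time, and $Z$ has $k$ columns. ∎

### B.3 Proof of Main Theorem

*Proof of Theorem 4.4.* **Correctness.** Line 1 of Algorithm 1 finds $C$, by Lemma B.3 or Lemma B.4. Define a lower triangular matrix $\widetilde G$ by
$$\widetilde G_{i,j}:=g_{\min I}(i-j+1)\qquad\text{for } i\ge j,\text{ where } I \text{ is the strip containing } j.$$
We have $G_{i,j}=g_j(i-j+1)$, and $(\min I,j]$ contains no cut. Hence $|\widetilde G_{i,j}-G_{i,j}|\le2\epsilon$ by Lemma B.1.

Each column lies in exactly one strip, so
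$$M\circ\exp(\widetilde G)=\sum_I\mathsf{conv}(\exp(g_{\min I}))\,\mathrm{diag}(\mathbf 1_I).$$
Thus $\widetilde Y=\mathrm{Att}(\widetilde G,V)$, and Lemma B.2 gives $\|Y-\widetilde Y\|_\infty\le2\epsilon\|V\|_\infty$. The second inequality of the theorem follows from $2\epsilon\le e^{2\epsilon}-1$.

**Running time.** Line 1 costs $O(knd\log n)$, since $T\le n$. Each of the at most $k+1$ strips needs one profile, costing $O(nd)$, and $d+1$ convolutions, costing $O(nd\log n)$ by Fact 3.3. Line 3 costs $O(nd)$. ∎

### B.4 The Original Algorithm

*Proof of Corollary 4.5.* We trace Algorithms 1–3 of [LLS+24]. In round $r$, they binary search for the first column $s\le n-T+1$, after the previously selected one, such that
$$\|(g_s)_{1:T}-v\|_1\ge\delta-2T\epsilon.\tag{3}$$
Initially $v=0$. They then choose $b'_r$ so that $b'_1+\dots+b'_r$ agrees with $g_s$ in its first $n-s+1$ coordinates. Their update of $v$ leaves $v=(g_s)_{1:T}$.

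**Correctness.** In the first round, since $c_1=1$, (1) and (2) show that the left side of (3) is at least $\delta-T\epsilon$ for every $s$. So column $c_1$ is selected.

Suppose that column $c_r$ has just been selected, with $r<k$. By Lemma B.1, the left side of (3) is at most $2T\epsilon<\delta-2T\epsilon$ for $c_r<s<c_{r+1}$. By Lemma B.1 and (2), it is at least $\delta-2T\epsilon$ for $s\ge c_{r+1}$. So column $c_{r+1}$ is selected next.

Their weight matrix is $\sum_r\mathsf{conv}(\widetilde b_r,m_r)$, where the $\widetilde b_r$ are defined by
$$\widetilde b_1+\dots+\widetilde b_r=\exp(b'_1+\dots+b'_r).$$
For $i\ge j$ with $j$ in the strip starting at $c_r$, its $(i,j)$ entry is therefore $\exp(g_{c_r}(i-j+1))$. So this matrix is $M\circ\exp(\widetilde G)$, and their output is $\widetilde Y$.

**Running time.** The dominant work is reading $O(k\log n)$ columns of $G$ and performing $k(d+1)$ convolutions, for a total of $O(knd\log n)$. ∎
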